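# Limits of Truthful Learning for the Dynamic VCG Mechanism: Reactive Bidders and Random Dictatorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leon and Etesami learn the dynamic Vickrey-Clarke-Groves (VCG) mechanism in an average-reward Markov decision process (MDP) from rewards that bidders report. Their truthfulness notion asks that the expected per-round gain from lying vanish, provided that the other bidders use stationary strategies. We study how far this proviso can be relaxed. Suppose that states and allocations are public, and that rivals may choose once between two stationary strategies according to what they have seen. With unrestricted rewards, every mechanism that remains truthful has the long-run allocation of a random dictatorship at almost every profile of Bernoulli rewards. This holds with arbitrary payments, hidden randomization, and known transitions. In the one-state single-item auction with $n\ge2$ bidders, the least worst-case welfare loss per round becomes exactly $\max\{1/8,\,1-2/n\}$. If the welfare loss must vanish instead, the least worst-case gain from lying is exactly $1/2$ per round, although any two positive tolerances can be met together. In contrast, when all transition probabilities are positive, the expected loss and gain can both vanish against time-varying rivals who forget the past at a known rate, however slow.

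## 1 Introduction

The VCG mechanism [1–3] makes honesty a dominant strategy, so a bidder needs no theory of how her rivals behave. In many repeated markets, however, a bidder discovers her value for an allocation only by receiving it. The seller must then learn the values from reported rewards while the market is running. It is natural to ask whether honesty can remain dominant, at least in the long run.

Leon and Etesami [4] study this learning problem in an infinite-horizon average-reward MDP that is never reset. Their offline mechanism is truthful whatever the other bidders do. Their online individual rationality guarantee also allows arbitrary rivals. Their online truthfulness guarantee is narrower: the average gain from lying vanishes when all other bidders use *stationary* strategies. Under this restriction, they obtain an arbitrarily small welfare loss per round.

We show that a restriction of this kind is necessary, and we compute the cost of removing it. It suffices to consider rivals who watch the public allocations for finitely many rounds and then settle on one of two stationary strategies. We call these *trigger strategies*.

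A threat by a rival does not by itself give an impossibility theorem. The seller may offset the threat with payments, ignore late reports, or use hidden randomness to conceal who influenced the allocation. Our proof handles these options in two steps. First, every finite sequence of reports may be honest, so a truthful mechanism cannot let such a sequence change its sender's long-run allocation. A bidder can therefore signal at no cost, and her rivals' reaction to the signal must not affect her. Second, we split the distribution of play into a part common to all her signals and a remainder. She has almost no influence on the common part, and her rivals have none on the remainder. Repeating the split for each bidder produces a lottery over dictators.

Our contributions are as follows. Here "truthful" means that the expected gain per round vanishes in the limit.

- **A dictatorship theorem.** With unrestricted rewards, the long-run allocation of every mechanism that is truthful against trigger strategies is a random dictatorship, at almost every Bernoulli profile. That is, one bidder is drawn with fixed probabilities and buys a policy from a fixed menu. For a known positive kernel, every such rule can be implemented (Theorem 1). With $A$ actions and no seller reward, the worst-case welfare loss is at least $(n-1)(1-A^{-1/2})^2$ per round, out of a maximum welfare of $n$ (Corollary 1).
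- **Exact thresholds.** For the one-state single-item auction, we find all attainable pairs of welfare loss $\epsilon$ and gain from lying $\eta$ (Theorem 2). Every pair of positive numbers is attainable. However, $\eta=0$ requires $\epsilon\ge\max\{1/8,1-2/n\}$, and $\epsilon=0$ requires $\eta\ge1/2$. Both bounds are attained.
- **A much larger class of harmless rivals.** Under the ergodicity assumption of [4], $\epsilon=\eta=0$ is attainable against time-varying rivals whose report in round $t$ ignores the play before round $f(t)$. Here $f$ is any known nondecreasing function tending to infinity (Theorem 3).

### Related Works

Dynamic versions of VCG with a known model appear in [5, 6]. Learning from reported rewards, with asymptotic incentive guarantees, is studied in [7] for a single item, in [8] for bandits, in [9] for episodic MDPs, and in [4] for average-reward MDPs. The lower bounds in [8, 9] are of order $T^{2/3}$ and concern regret when everyone is honest. Our lower bounds come from incentives, and they are linear in $T$. The mechanism of [10] has a Nash incentive guarantee. In [11], dominant strategies are obtained by explore-then-commit when each agent bids once and the horizon is known. Explore-then-commit designs also appear in [8, 9], and we claim no novelty for the one we use when both tolerances are positive.

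Our conclusion resembles Gibbard's theorem on random voting rules [12]. That theorem excludes money, whereas ours allows arbitrary payments. Rivals who condition on earlier moves are a known obstacle to dominant strategies in extensive-form mechanisms; see [13, 14] for computational consequences and [15] for the related notion of obvious dominance. In those settings an efficient dominant-strategy auction for one item exists. Here it does not, because finitely many noisy reports never identify a value. We eliminate payments by the standard monotonicity argument [16]. The role of memory in Theorem 3 has a counterpart in policy regret [17]. We know of no earlier dictatorship theorem, or exact threshold of the above kind, for mechanisms that learn from reported rewards.

**Notation:** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and vector inequalities hold in each coordinate. "Almost every" (a.e.) refers to Lebesgue measure. The subscript $-i$ omits bidder $i$.

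## 2 Problem Formulation

### 2.1 The Online Auction

There are a seller and $n\ge2$ bidders. The MDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ allocations, a kernel $P$, and a fixed initial state. Let $\mathcal Z=\mathcal S\times\mathcal A$. We keep the ergodicity assumption of [4].

**Assumption 1.** Every transition probability $P(s'|s,a)$ is at least some $\alpha>0$.

In round $t$, the seller sees $s^t$, chooses $a^t$, and charges each bidder $p_i^t$. Write $z^t=(s^t,a^t)$. Bidder $i$ privately receives an independent reward in $[0,1]$, whose distribution depends only on $z^t$ and has mean $r_i(z^t)$. She then sends the seller a report in $[0,1]$. The seller may have a bounded reward of his own, with mean $r_0$. Put $R=\sum_{j=0}^n r_j$ and $R_{-i}=R-r_i$.

A *mechanism* chooses allocations and payments from the seller's observations and private randomness. It runs forever. Payments may have either sign and need only have finite expectation. Each bidder observes the *public history* $(z^1,\dots,z^t)$ and her own rewards and payments. She does not observe other bidders' reports.

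Bidder $i$'s rewards are known to be zero outside a set $\mathcal Z_i\subseteq\mathcal Z$. We consider two domains.

- The **unrestricted domain** has $\mathcal Z_i=\mathcal Z$ for all $i$. This is the general model of [4].
- The **single-item auction** has one state, $\mathcal A=\{0,1,\dots,n\}$, $\mathcal Z_i=\{i\}$, and $r_0=0$. Action $i$ gives the item to bidder $i$, and action $0$ withholds it.

### 2.2 Strategies and Desiderata

A strategy is *stationary* if each report is drawn from a distribution that depends only on $z^t$.

**Definition 1 (Trigger strategy).** A trigger strategy has a fixed round $m\ge0$. For $t\le m$, the report is drawn from a distribution that depends only on $(t,z^t)$. Afterwards the bidder uses one of two stationary strategies, selected by $(z^1,\dots,z^m)$.

**Definition 2 (Forgetful strategy).** Let $f$ be nondecreasing, with $1\le f(t)\le t$ and $f(t)\to\infty$. A strategy is $f$-forgetful if its report in round $t$ is a function of $t$, a private random seed, and the states, allocations, own rewards, and own payments of rounds $f(t),\dots,t$.

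Stationary strategies belong to both classes. For a strategy profile $\sigma$, let

$$U_i^T(\sigma)=\frac1T\,\mathbb E\sum_{t=1}^T\big(r_i(z^t)-p_i^t\big).$$

Let $g(P,R)$ be the optimal average reward for $R$, and let $\mathrm{tr}$ denote truthful reporting.

**Definition 3 (Desiderata).** Each of the following conditions is required for all reward distributions in the domain.

- A mechanism is **$\epsilon$-efficient** if, when all bidders are truthful,
$$\limsup_{T\to\infty}\Big(g(P,R)-\frac1T\,\mathbb E\sum_{t\le T}R(z^t)\Big)\le\epsilon.$$
- It is **$\eta$-truthful against a class of strategies** if, for every $i$, every strategy $\sigma_i$, and all rival strategies $\sigma_{-i}$ in the class,
$$\limsup_{T\to\infty}\big(U_i^T(\sigma_i,\sigma_{-i})-U_i^T(\mathrm{tr},\sigma_{-i})\big)\le\eta.$$
- It is **individually rational** if $\liminf_T U_i^T(\mathrm{tr},\sigma_{-i})\ge0$ for all $i$ and all $\sigma_{-i}$.

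Approximate truthfulness as defined in [4] is $0$-truthfulness against stationary strategies. We use upper and lower limits because the limits need not exist. The guarantees in [4] are stated with high probability, whereas our expectations include all randomness. As in any dominant-strategy notion, the rivals need not be best-responding. All our lower bounds allow the seller to know $P$.

## 3 Preliminaries

The set $\Delta(P)$ of occupancy measures consists of the probability vectors $\mu$ on $\mathcal Z$ with

$$\sum_a\mu(s',a)=\sum_z\mu(z)P(s'|z)\qquad\text{for all }s'.\tag{1}$$

Let $\rho^{P,\pi}$ be the occupancy measure of a stationary policy $\pi$. Every $\mu\in\Delta(P)$ equals $\rho^{P,\pi}$ for $\pi(a|s)\propto\mu(s,a)$, and $g(P,R)=\max_{\mu\in\Delta(P)}\langle\mu,R\rangle$ [18].

We use two consequences of Assumption 1 proved in [4]. First, each step of a stationary policy contracts the $\ell_1$ distance between state distributions by the factor $1-\alpha S$. Second, for every positive kernel $P'$ and stationary policy $\pi$,

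$$\|\rho^{P,\pi}-\rho^{P',\pi}\|\le\frac1{\alpha S}\max_z\|P(\cdot|z)-P'(\cdot|z)\|.\tag{2}$$

A *type* of bidder $i$ is a vector $\theta_i\in\Theta_i=(0,1)^{\mathcal Z_i}$, extended by zero outside $\mathcal Z_i$. It specifies Bernoulli rewards with mean $\theta_i$. To *play* $\theta_i$ is to report independent Bernoulli variables with means $\theta_i(z^t)$. The seller and the rivals cannot distinguish this from truthful reporting by type $\theta_i$.

For a public history $h$ of length $|h|$, let $\hat\rho(h)$ be its empirical distribution on $\mathcal Z$. When the bidders play $\theta\in\Theta=\prod_i\Theta_i$, put

$$\rho_T(\theta)=\mathbb E\,\hat\rho(z^1,\dots,z^T).$$

A *long-run allocation* of a mechanism is a weak limit point $\rho$ of $(\rho_T)$ in $L^2(\Theta)$. One exists because the sequence is bounded. If $\rho_T$ converges pointwise, its limit is the only one. By Fatou's lemma, applied on arbitrary measurable sets, an $\epsilon$-efficient mechanism with $r_0=0$ satisfies

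$$g\Big(P,\sum_i\theta_i\Big)-\Big\langle\rho(\theta),\sum_i\theta_i\Big\rangle\le\epsilon\qquad\text{for a.e. }\theta.\tag{3}$$

**Definition 4 (Random dictatorship).** A *menu* is a compact set of pairs $(\mu,p)\in\Delta(P)\times[0,\infty)$, at least one of which has price $p=0$. A random dictatorship is a function

$$\rho(\theta)=\sum_{i=1}^n w_i\,\rho_i(\theta_i),$$

where $w$ is a fixed probability vector and $\rho_i(\theta_i)$ is the occupancy measure of an entry maximizing $\langle\theta_i,\mu\rangle-p$ over a fixed menu $M_i$.

Finally, we use Rockafellar's theorem [19, Theorem 24.8]. Suppose that a map $\varphi$ on a subset of $\mathbb R^d$ satisfies $\sum_l\langle v^{l+1}-v^l,\varphi(v^l)\rangle\le0$ for every finite cycle of points. Then there is a proper convex function $V$ with $\varphi(v)\in\partial V(v)$ at every point of the subset.

## 4 Consequences of Truthfulness Against Trigger Strategies

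In this section, fix a mechanism that is $0$-truthful against trigger strategies in either domain. The lemmas are proved in Appendix A.

### 4.1 Finitely Many Reports Have No Lasting Effect

An *opening* of length $m$ for bidder $i$ assigns a report in $\{0,1\}$ to each public history $(z^1,\dots,z^t)$ with $t\le m$ and $z^t\in\mathcal Z_i$. The report is zero when $z^t\notin\mathcal Z_i$.

**Lemma 1.** *Fix trigger strategies for the rivals of bidder $i$, and an opening $\beta$. Let $\mu_T(\theta_i)$ be the expected empirical distribution when $i$ plays $\theta_i$. Let $\mu_T(\beta,\theta_i)$ be the same quantity when she follows $\beta$ and then plays $\theta_i$. For every $z\in\mathcal Z_i$,*

$$\int_{\Theta_i}\big|\mu_T(\beta,\theta_i)(z)-\mu_T(\theta_i)(z)\big|\,d\theta_i\longrightarrow0.$$

A *script* of length $m$ is a table $y_i\in\{0,1\}^{[m]\times\mathcal Z_i}$. It is the opening that reports $y_i(t,z^t)$ in round $t$. Let $y$ be a profile of scripts of a common length $m$, and let $|h|\le m$. Write $Q(h|y)$ for the probability that the public history begins with $h$ when the bidders follow $y$. If they follow $y$ and then play $\theta$, define for $T\ge m$

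$$\Phi_T(h,y;\theta)=\mathbb E\big[\mathbb I\{\text{the public history begins with }h\}\;\hat\rho(z^1,\dots,z^T)\big].$$

This vector is polynomial in $\theta$ and has mass $Q(h|y)$. For empty $h$ and $y$, it equals $\rho_T(\theta)$.

### 4.2 The Part of Play That Conceals a Bidder

Fix $i$, $h$, and rival scripts $y_{-i}$ of length $m\ge|h|$. Write $h'\succeq h$ if $h'$ begins with $h$. For $|h'|=m$, set

$$\nu(h'|y_{-i})=\min_{y_i}Q(h'|y_i,y_{-i}),$$

and let $y_i^{h'}$ attain the minimum. Thus $\nu$ is the part of the law of the public history that is common to all scripts of bidder $i$. Define

$$\omega_i(h,y_{-i})=\sum_{h'\succeq h,\ |h'|=m}\nu(h'|y_{-i}),$$

$$\Psi_{i,T}(h,y_{-i};\theta)=\sum_{h'\succeq h,\ |h'|=m}\Phi_T\big(h',(y_i^{h'},y_{-i});\theta\big),$$

$$c_{i,T}(h,y_{-i};\theta_{-i})=\mathbb E\sum_{h''\succeq h,\ |h''|=T}\nu(h''|Y_{-i})\,\hat\rho(h'').$$

In the last line, $Y_{-i}$ extends $y_{-i}$ to length $T$ by independent Bernoulli entries with means $\theta_{-i}$. In particular,

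$$\|c_{i,T}\|=\mathbb E\,\omega_i(h,Y_{-i}).\tag{4}$$

Now fix a long-run allocation $\rho$. There are countably many triples $(i,h,y)$. By diagonal extraction, there is a sequence of horizons along which $\rho_T\to\rho$ and all the functions above converge weakly. We drop the subscript $T$ to denote their limits. Statements about these limits hold almost everywhere.

**Lemma 2.** *Let $y,y'$ have the same length $m\ge|h|$ and differ only in bidder $i$'s script. The following hold on the coordinates in $\mathcal Z_i$.*

1. *If $y$ and $y'$ agree in the first $|h|$ rounds, then $\Phi(h,y;\theta)=\Phi(h,y';\theta)$.*
2. *In all cases, $\Phi(h,y;\theta)-\Phi(h,y';\theta)$ depends only on $\theta_i$.*

**Lemma 3.** *Fix $i,h,y$, and suppress these arguments.*

1. *Extending $y_{-i}$ cannot increase $\omega_i(h,y_{-i})$.*
2. *We have $0\le c_i\le\Phi$ and $c_i\le\Psi_i$, with $\|\Psi_i\|=\omega_i(h,y_{-i})\le Q(h|y)=\|\Phi\|$.*
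3. *The vectors $\Phi$, $\Psi_i$, and $c_i$ satisfy (1).*
4. *On the coordinates in $\mathcal Z_i$, the difference $\Phi-\Psi_i$ depends only on $\theta_i$.*

For a single item, these facts bound the total influence of the bidders. Write $x_i(\theta)=\rho(\theta)(i)$ for bidder $i$'s long-run share.

**Lemma 4.** *In the single-item auction, for a.e. $(\theta,\theta',\theta'')\in\Theta^3$,*

$$\sum_{i=1}^n\big(x_i(\theta_i',\theta_{-i})-x_i(\theta_i'',\theta_{-i})\big)\le1.$$

In a second-price auction, each bidder can move her own share from $0$ to $1$, so the left side can equal $n$.

## 5 Mechanisms That Attain the Bounds

Throughout this section, an average over no observations is zero.

### 5.1 Implementing a Random Dictatorship

**Mechanism 1** (inputs: $P$, weights $w$, and menus $M_i$). Draw a dictator $i\sim w$. The other bidders pay nothing, and their reports are ignored. Episode $k=1,2,\dots$ has two phases.

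1. Allocate uniformly at random for $k$ rounds, free of charge. Let $\hat r_i(z)$ be the dictator's average report at $z$ in these rounds.
2. Choose $(\mu,p)\in M_i$ maximizing $\langle\hat r_i,\mu\rangle-p$. Run the policy of $\mu$ for $k^2$ rounds, charging her $p$ per round.

### 5.2 The Single-Item Auction

**Mechanism 2 (Random offer).** Draw an ordered pair $(i,j)$ of distinct bidders and a price $\xi\in[0,1]$, uniformly and independently. In rounds that are perfect squares, give the item to $i$ for free. In any other round, sell it to $i$ at price $\xi$ if her average report in the square rounds exceeds $\xi$. Otherwise give it to $j$ for free.

**Mechanism 3 (Flat price).** In the square rounds, give the item to the bidders in rotation. In other rounds, give it to a bidder with the highest average report in her own square rounds. The recipient always pays $1/2$.

**Mechanism 4 (Explore, then commit).** Give each bidder the item for $N$ rounds, for free and in a fixed order. Then repeat forever the second-price outcome computed from the average reports.

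### 5.3 VCG With Rare Relearning

To deal with forgetful rivals, the seller occasionally plays without regard to reports until they have forgotten everything that could have signaled a bid.

**Mechanism 5** (input: $f$). Set $t_1=1$, and choose $t_{k+1}\ge t_k+2k$ so large that $f(t_{k+1}-k)\ge t_k+k$. Episode $k$ consists of rounds $t_k,\dots,t_{k+1}-1$. It is a *learning episode* with probability $1/k$, independently of everything else.

1. In a learning episode, allocate uniformly at random and charge nothing. At its end, discard all earlier estimates. From its last $k$ rounds alone, compute the average reports $\hat r_j$, the seller's average rewards $\hat r_0$, and an empirical kernel $\hat P$. Add one to each transition count so that $\hat P$ is positive.
2. In any other episode, run a stationary policy $\hat\pi$ that is optimal for $(\hat P,\hat R)$, where $\hat R=\sum_{j=0}^n\hat r_j$. Charge bidder $i$ the amount $g(\hat P,\hat R_{-i})-\hat R_{-i}(z^t)$.

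The second step is the offline mechanism of [4], applied to the latest estimates.

## 6 Main Results

The proofs are in Appendices B–D.

**Theorem 1.** *Consider the unrestricted domain under Assumption 1.*

1. *If a mechanism is $0$-truthful against trigger strategies, each of its long-run allocations equals a random dictatorship almost everywhere.*
2. *If the seller knows $P$, every random dictatorship is the long-run allocation of an individually rational mechanism that is $0$-truthful against all strategies.*

Part 1 also rules out arrangements that look harmless offline, such as giving one bidder full control of one state and another bidder full control of a second state. Either bidder could then reward or punish the other's choices.

**Corollary 1.** *In the setting of Theorem 1, let $r_0=0$. Every $\epsilon$-efficient mechanism that is $0$-truthful against trigger strategies has*

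$$\epsilon\ge(n-1)\big(1-A^{-1/2}\big)^2.$$

*For known $P$, the value $\epsilon=n-1$ is attainable. The bound is therefore tight as $A\to\infty$.*

Hence the efficiency and truthfulness notions of [4] cannot both be met, for small $\epsilon$, once trigger strategies are admitted.

**Theorem 2.** *Consider the one-state single-item auction with $n\ge2$ bidders. For $\epsilon,\eta\ge0$, the following are equivalent.*

1. *Some $\epsilon$-efficient mechanism is $\eta$-truthful against all strategies.*
2. *Some $\epsilon$-efficient mechanism is $\eta$-truthful against trigger strategies.*
3. *At least one of the following conditions holds:*
$$\min\{\epsilon,\eta\}>0,\qquad\epsilon\ge\max\Big\{\frac18,\ 1-\frac2n\Big\},\qquad\eta\ge\frac12.$$

**Remark 1.** Every mechanism that runs forever with sublinear welfare regret on each instance is $0$-efficient. By Theorem 2, it therefore admits a linear gain from lying. If it is also individually rational and never pays a bidder, the proof gives $\eta\ge1$. The flat price that attains $1/2$ is not individually rational, whereas Mechanism 2 is.

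**Theorem 3.** *Let $f$ be as in Definition 2. On every MDP satisfying Assumption 1, and without knowing $P$ or $\alpha$, Mechanism 5 is $0$-efficient, individually rational, and $0$-truthful against $f$-forgetful strategies. When all bidders are truthful, $U_i^T$ converges to the VCG utility $g(P,R)-g(P,R_{-i})$ for each $i$.*

**Remark 2.** Theorem 3 implies that the three expected regrets of [4] are $o(T)$. It asserts neither a rate nor almost sure convergence.

## 7 Conclusion

When values are learned from reports over an infinite horizon, a vanishing gain from lying depends on what the rivals can remember. If they forget at a known rate, the VCG outcome remains attainable in expectation. If they can retain one bit about the early public history, the unrestricted domain admits only random dictatorships. In a single-item auction with $n\ge3$ bidders, the worst-case loss is then $1-2/n$ per round.

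Two questions remain open. One is whether a single efficient mechanism can be truthful against all forgetting rates at once. The other is what replaces Theorem 1 when each bidder sees only part of the allocation.

## Appendix A. Proof of Lemmas in Section 4

### A.1 Proof of Lemma 1

Write $v$ for a type of bidder $i$. Let $u_T(v)$ be her average utility when she is truthful. Let $u_T(\beta,v)$ be her average utility when she follows $\beta$ and then plays $v$.

Playing $v$ is a mixture of the finitely many strategies "follow an opening of length $m$, then play $v$." To obtain the mixture, draw each entry of the opening independently with the corresponding Bernoulli mean. Every opening has a positive weight $q_v(\beta)$, independent of $T$, and

$$\sum_\beta q_v(\beta)\big(u_T(\beta,v)-u_T(v)\big)=0.$$

Each difference has a nonpositive upper limit by truthfulness. Since the weights are positive, each difference tends to zero.

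Now let $v'$ be another type. Type $v'$ could follow $\beta$ and play $v$, and type $v$ could play $v'$. Therefore

$$u_T(\beta,v)+\langle v'-v,\mu_T(\beta,v)\rangle\le u_T(v')+o(1),$$

$$u_T(v')+\langle v-v',\mu_T(v')\rangle\le u_T(v)+o(1).$$

Adding gives $\langle v'-v,\mu_T(\beta,v)-\mu_T(v')\rangle\le o(1)$.

Fix $\delta\in(0,1/4)$ and $v$ with $\delta<v(z)<1-\delta$. Taking $v'=v\pm\delta e_z$, where $e_z$ is a unit vector, yields

$$\mu_T(v-\delta e_z)(z)-o(1)\le\mu_T(\beta,v)(z)\le\mu_T(v+\delta e_z)(z)+o(1).$$

The empty opening gives the same bounds for $\mu_T(v)(z)$. Hence

$$|\mu_T(\beta,v)(z)-\mu_T(v)(z)|\le\mu_T(v+\delta e_z)(z)-\mu_T(v-\delta e_z)(z)+o(1).$$

The error term can be taken measurable and at most $2$, so its integral tends to zero. The integral of the difference on the right over $\delta<v(z)<1-\delta$ telescopes and is at most $2\delta$. The omitted types have measure $2\delta$. Thus the integral in the lemma has upper limit at most $4\delta$. Let $\delta\to0$. ∎

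### A.2 Proof of Lemma 2

*Part 1.* Let the rivals follow $y_{-i}$ and then play $\theta_{-i}$. Compare two openings of bidder $i$. The first is $y_i$. The second follows $y_i'$ if the public history begins with $h$, and follows $y_i$ otherwise. It is well defined because the scripts agree in the first $|h|$ rounds.

The resulting expected empirical distributions differ by exactly $\Phi_T(h,y;\theta)-\Phi_T(h,y';\theta)$. By Lemma 1, this tends to zero in $L^1(\Theta_i)$ on the coordinates in $\mathcal Z_i$, for each $\theta_{-i}$. Dominated convergence gives convergence in $L^1(\Theta)$, so the weak limits agree.

*Part 2.* By summing over extensions of $h$, we may assume $|h|=m$. Fix $\theta_{-i}$ and $\theta_{-i}'$, and consider two profiles of trigger strategies, both starting with $y_{-i}$. In the first, the rivals then play $\theta_{-i}$ if the public history is $h$, and play $\theta_{-i}'$ otherwise. In the second, they then play $\theta_{-i}'$ in all cases.

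If bidder $i$ follows $y_i$ and then plays $\theta_i$, the expected empirical distributions under these two profiles differ by

$$\Phi_T(h,y;\theta_i,\theta_{-i})-\Phi_T(h,y;\theta_i,\theta_{-i}').$$

Apply Lemma 1 to each profile. On $\mathcal Z_i$, replacing $y$ by $y'$ changes this expression by a quantity that tends to zero in $L^1(\Theta_i)$. By dominated convergence, it tends to zero in $L^1$ of $(\theta_i,\theta_{-i},\theta_{-i}')$. In the limit, $\Phi(h,y;\cdot)-\Phi(h,y';\cdot)$ therefore takes the same value at $(\theta_i,\theta_{-i})$ and at $(\theta_i,\theta_{-i}')$, for almost every triple. ∎

### A.3 Proof of Lemma 3

*Part 1.* Let $\tilde y_{-i}$ extend $y_{-i}$. For $|h'|=m$, extend $y_i^{h'}$ arbitrarily to a script $\tilde y_i$ of the new length. Summing over the extensions $h''$ of $h'$ of that length,

$$\sum_{h''}\nu(h''|\tilde y_{-i})\le\sum_{h''}Q(h''|\tilde y_i,\tilde y_{-i})=\nu(h'|y_{-i}).$$

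Now sum over $h'\succeq h$.

*Part 2.* If $Y$ extends $y$ to length $T$ by independent entries with means $\theta$, then

$$\Phi_T(h,y;\theta)=\mathbb E\sum_{h''\succeq h,\ |h''|=T}Q(h''|Y)\,\hat\rho(h'').$$

Since $Q(h''|Y)\ge\nu(h''|Y_{-i})$, we have $\Phi_T\ge c_{i,T}$. Applying this to each summand of $\Psi_{i,T}$ gives $\Psi_{i,T}\ge c_{i,T}$. The masses follow from the definitions. These linear relations pass to weak limits.

*Part 3.* For the empirical distribution of $T$ rounds, the difference between the two sides of (1) is

$$\frac1T\sum_{t=1}^T\big(\mathbb I\{s^{t+1}=s'\}-P(s'|z^t)\big)+\frac{\mathbb I\{s^1=s'\}-\mathbb I\{s^{T+1}=s'\}}T.$$

The sum is a martingale with increments bounded by one. The expected absolute value of the expression is therefore at most $2/\sqrt T$ under every strategy profile. Both $\Phi_T$ and $c_{i,T}$ integrate $\hat\rho$ against a measure dominated by a law of play. Their limits thus satisfy (1), and so does the finite sum $\Psi_i$.

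*Part 4.* The difference is the sum over $h'\succeq h$ with $|h'|=m$ of

$$\Phi(h',y;\theta)-\Phi\big(h',(y_i^{h'},y_{-i});\theta\big).$$

Apply Lemma 2(2) to each term. ∎

### A.4 Proof of Lemma 4

Take $h$ empty and omit it from the notation. Fix scripts $y$ of length $m$, and put

$$e_i=\omega_i(y_{-i})-\|c_i(y_{-i};\theta_{-i})\|.$$

By Lemma 3(2), in coordinate $i$,

$$\Psi_i(y_{-i};\theta_i',\theta_{-i})\le c_i(y_{-i};\theta_{-i})+e_i\le\Phi(y;\theta_i'',\theta_{-i})+e_i.$$

Using $\Psi_i\ge0$ and Lemma 3(4), again in coordinate $i$,

$$\begin{aligned}
\Phi(y;\theta')&\ge\Phi(y;\theta')-\Psi_i(y_{-i};\theta')\\
&=\Phi(y;\theta_i',\theta_{-i})-\Psi_i(y_{-i};\theta_i',\theta_{-i})\\
&\ge\Phi(y;\theta_i',\theta_{-i})-\Phi(y;\theta_i'',\theta_{-i})-e_i.
\end{aligned}\tag{5}$$

The left sides sum to at most one over $i$, because they are distinct coordinates of one probability vector.

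Average (5) over scripts $y$ with independent entries of means $\theta$. By Lemma 2(1), coordinate $i$ of $\Phi$ does not depend on $y_i$. In the first term of the last line, we may therefore draw $y_i$ with mean $\theta_i'$ instead. The average of that term is then $x_i(\theta_i',\theta_{-i})$. Likewise, the second term averages to $x_i(\theta_i'',\theta_{-i})$.

Let $\bar\omega_i^m(\theta_{-i})$ be the average of $\omega_i(y_{-i})$. By Lemma 3(1), it decreases with $m$ to a limit $\bar\omega_i^\infty(\theta_{-i})$. By (4), the average of $\|c_{i,T}\|$ is $\bar\omega_i^T$. The average of $e_i$ is thus $\bar\omega_i^m-\bar\omega_i^\infty$, and we obtain

$$\sum_i\big(x_i(\theta_i',\theta_{-i})-x_i(\theta_i'',\theta_{-i})\big)\le1+\sum_i\big(\bar\omega_i^m-\bar\omega_i^\infty\big).$$

Let $m\to\infty$. ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

### Decomposition into Dictators

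Let $\mathcal C$ be the set of functions $\sum_i w_i\rho_i(\theta_i)$ with constants $w_i\ge0$ and measurable maps $\rho_i:\Theta_i\to\Delta(P)$. It is closed under addition because $\Delta(P)$ is convex. It is also closed under essentially uniform limits. Indeed, along a subsequence the weights converge and the maps $\rho_i$ converge weakly, and their weak limits take values in $\Delta(P)$.

Since $\mathcal Z_i=\mathcal Z$, Lemmas 2 and 3 apply to all coordinates. Let $y$ have length at least $|h|$. By Lemma 2(1), applied to one bidder at a time, all extensions $y'$ of $y$ of a given length yield the same function $\Phi(h,y';\cdot)$. Moreover, $\Phi(h,y;\theta)$ is a convex combination of their values. Hence

$$\Phi(h,y;\cdot)=\Phi(h,y';\cdot)\quad\text{whenever }y'\text{ extends }y.\tag{6}$$

Let $E_k$ denote integration over $\theta_{k+1},\dots,\theta_n$. We prove by induction on $k$ that

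$$E_k\Phi(h,y;\cdot)\in\mathcal C\quad\text{for all }h,y.\tag{7}$$

For $k=0$, the function is a nonnegative constant vector satisfying (1), so it lies in $\mathcal C$.

Suppose that (7) holds for $k-1$. Fix $h,y$ and $\gamma>0$. Among all finite extensions of $y_{-k}$, choose one for which $\omega_k(h,\cdot)$ is within $\gamma$ of its infimum. Extend $y_k$ arbitrarily to the same length. By (6), we may replace $y$ by this extension. Equation (4) and Lemma 3(2) now give

$$\|\Psi_k-c_k\|\le\gamma.\tag{8}$$

Let $w=Q(h|y)-\omega_k(h,y_{-k})\ge0$. The vector

$$b(\theta_k)=\int(\Phi-c_k)\,d\theta_{-k}$$

is nonnegative, satisfies (1), and has mass in $[w,w+\gamma]$. Normalize it to obtain $\rho_k(\theta_k)\in\Delta(P)$, choosing any fixed point of $\Delta(P)$ where $b=0$. Then $\|b-w\rho_k\|\le\gamma$. By Lemma 3(4), $\Phi-\Psi_k$ equals its own integral over $\theta_{-k}$. By (8), it is therefore within $\gamma$ of $b$, and so

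$$\|\Phi-\Psi_k-w\rho_k\|\le2\gamma.$$

Since $c_k$ does not depend on $\theta_k$, (8) also gives $\|\Psi_k-\int\Psi_k\,d\theta_k\|\le2\gamma$. Applying $E_k$ to both bounds yields

$$\|E_k\Phi-w\rho_k-E_{k-1}\Psi_k\|\le4\gamma\quad\text{a.e.}$$

The function $\Psi_k$ is a finite sum of functions of the form $\Phi(h',y';\cdot)$. By the induction hypothesis, $w\rho_k+E_{k-1}\Psi_k\in\mathcal C$. Letting $\gamma\to0$ proves (7).

Taking $k=n$, with $h$ and $y$ empty, gives $\rho=\sum_iw_i\rho_i(\theta_i)$. The weights sum to one because $\rho$ has mass one.

### Existence of Menus

If $w_i=0$, any menu will do. Suppose that $w_i>0$, and let the rivals play $\theta_{-i}$. For a cycle of types $v^0,\dots,v^L=v^0$ of bidder $i$, add the constraints saying that $v^{l+1}$ does not gain by playing $v^l$. Payments cancel, leaving

$$\limsup_{T}\sum_{l=0}^{L-1}\langle v^{l+1}-v^l,\rho_T(v^l,\theta_{-i})\rangle\le0.$$

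Integrate over $\theta_{-i}$ and average each $v^l$ over a small ball. Fatou's lemma and weak convergence give the averaged inequality for $\rho$. The terms $w_j\rho_j$ with $j\ne i$ cancel around the cycle. Shrinking the balls shows that $\rho_i$ satisfies the cycle inequality on its Lebesgue points.

By Rockafellar's theorem, there is a convex $V$ with $\rho_i(v)\in\partial V(v)$ at those points. Offer $\rho_i(v)$ at price $\langle v,\rho_i(v)\rangle-V(v)$. The subgradient inequality says that each such type $v$ weakly prefers her own entry. Any two prices then differ by at most one. Take the closure of this set of entries and shift the prices so that the smallest is zero. The result is the required menu, which proves Part 1.

### Implementation

Run Mechanism 1. A bidder who is not the dictator pays nothing and cannot influence any other player's observations. She therefore gains nothing by lying and has nonnegative utility.

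Condition on $i$ being the dictator, and let

$$V(r)=\max_{(\mu,p)\in M_i}\big(\langle r,\mu\rangle-p\big).$$

By the contraction property, the expected visit counts in the second phase of episode $k$ equal $k^2\mu+O(1)$, given the selected entry. The first phases and the last incomplete episode occupy $o(T)$ rounds. Thus every strategy earns at most $V(r_i)+o(1)$ per round.

Under uniform allocation, every pair is visited with conditional probability at least $\alpha/A$ in each round after the first. Truthful reporting therefore gives $\hat r_i\to r_i$ in probability. The selected entry is within $2\|\hat r_i-r_i\|_\infty$ of optimal, so the truthful average utility tends to $V(r_i)\ge0$. This proves truthfulness and individual rationality.

Finally, $V$ is differentiable almost everywhere. At a point $\theta_i$ of differentiability, every optimal entry has occupancy measure $\nabla V(\theta_i)=\rho_i(\theta_i)$. By compactness of the menu, the selected measures converge to it in probability. Hence $\rho_T\to\sum_iw_i\rho_i$ almost everywhere. ∎

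### Proof of Corollary 1

Let $q=A^{-1/2}$ and $\delta\in(0,1/2)$. Draw $a^*$ uniformly from $\mathcal A$. For each bidder $j$, form a set $B_j$ that contains $a^*$ and contains each other action independently with probability $q$. Draw the entries $\theta_j(s,a)$ independently and uniformly, from $(1-\delta,1)$ if $a\in B_j$ and from $(0,\delta)$ otherwise. This prior is absolutely continuous. Always choosing $a^*$ earns welfare at least $n(1-\delta)$.

Given $\theta_i$, the action $a^*$ is uniform on $B_i$. Thus for $j\ne i$ and every $(s,a)$,

$$\mathbb E[\theta_j(s,a)\mid\theta_i]\le\delta+q+\frac{1-q}{|B_i|}.$$

Also,

$$\mathbb E\frac1{|B_i|}=\frac{1-(1-q)^A}{Aq}\le q.$$

Any occupancy measure chosen from $\theta_i$ alone therefore has expected welfare at most $1+(n-1)\big(\delta+1-(1-q)^2\big)$. The same bound holds for a random dictatorship. By Theorem 1 and (3),

$$\epsilon\ge(n-1)(1-q)^2-2n\delta.$$

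Let $\delta\to0$.

For the upper bound, run Mechanism 1 with bidder 1 as dictator and all of $\Delta(P)$ offered for free. Her average reward tends to $g(P,r_1)\ge g(P,R)-(n-1)$. ∎

## Appendix C. Proof of Theorem 2

Statement 1 implies statement 2. The two lower bounds below show that statement 2 implies statement 3. The three constructions then show that statement 3 implies statement 1.

### Lower Bound for $\eta=0$

Let $x$ be the shares of a long-run allocation, and fix a small $\delta>0$.

Suppose first that $n=2$. Choose $\theta$, $\theta'$, and $\theta''$ with all coordinates within $\delta$ of $1/2$, $1$, and $0$, respectively. By Fubini's theorem, we can choose them so that Lemma 4 holds and (3) holds at the four profiles appearing in it. At each of these profiles, the two values differ by at least $1/2-2\delta$. Hence both $1-x_i(\theta_i',\theta_{-i})$ and $x_i(\theta_i'',\theta_{-i})$ are at most $\epsilon/(1/2-2\delta)$. Lemma 4 gives

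$$2-\frac{4\epsilon}{1/2-2\delta}\le1.$$

Letting $\delta\to0$ yields $\epsilon\ge1/8$.

Now let $n\ge3$. Independently draw $\theta$ and $\theta''$ uniformly from $(0,\delta)^n$, and $\theta'$ uniformly from $(1-\delta,1)^n$. Each profile $(\theta_i'',\theta_{-i})$ has the law of $\theta$, so $\sum_i\mathbb E\,x_i(\theta_i'',\theta_{-i})\le1$. By Lemma 4,

$$\sum_i\mathbb E\,x_i(\theta_i',\theta_{-i})\le2.$$

Some bidder therefore has expected share at most $2/n$ when she alone has a high value. By (3), $\epsilon\ge(1-2\delta)(1-2/n)$. Let $\delta\to0$.

### Lower Bound for $\epsilon=0$

Fix $\delta\in(0,1/4)$. Consider the types $H=1-\delta$ and $L=\delta$ of bidder 1. Bidders $3,\dots,n$ play $\delta/4$. Bidder 2 plays $1/2$ for $m$ rounds. Let $D$ be the event that she wins fewer than $m/2$ of them. She then plays $1-\delta/2$ on $D$ and $\delta/2$ otherwise.

By $0$-efficiency, when all bidders play fixed types and one type is strictly highest, that bidder's expected share tends to one. We can therefore fix $m$ such that

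$$\mathbb P_H(D)\ge1-\delta,\qquad\mathbb P_L(D)\le\delta,$$

where the subscript is the type played by bidder 1.

Restricted to $D$, the law of play is at most $\delta^{-m}$ times the law in which bidder 2 plays $1-\delta/2$ from the start. This is because only the distribution of her first $m$ reports differs. Bidder 1's expected share on $D$ therefore tends to zero, whether she plays $H$ or $L$. The same comparison with $\delta/2$ shows that the expected fraction of rounds she loses on the complement of $D$ tends to zero. Her expected shares thus satisfy

$$x_T(H)\le\delta+o(1),\qquad x_T(L)\ge1-\delta-o(1).$$

Add the gain of type $H$ from playing $L$ to the gain of type $L$ from playing $H$. Payments cancel, and the sum is

$$(H-L)\big(x_T(L)-x_T(H)\big)\ge(1-2\delta)^2-o(1).$$

Hence $2\eta\ge(1-2\delta)^2$, and letting $\delta\to0$ gives $\eta\ge1/2$.

For Remark 1, individual rationality bounds the average payment of type $L$ by $\delta+o(1)$. Nonnegative payments bound the truthful utility of type $H$ by $\delta+o(1)$. Type $H$ therefore gains at least $(1-\delta)^2-2\delta-o(1)$ by playing $L$, so $\eta\ge1$.

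### Upper Bounds

In this part, $\theta_i\in[0,1]$ is the mean of an arbitrary reward distribution.

*Mechanism 2.* Only the selected bidder $i$ can influence play. In each non-square round she earns at most $\max\{\theta_i-\xi,0\}$ in expectation. Truthful reporting attains this amount in the limit, by the law of large numbers. The mechanism is thus individually rational and $0$-truthful against all strategies.

Let $\bar\theta$ be the average of the values. The limiting shares and welfare are

$$x_i=\frac{\theta_i}n+\frac{\sum_{j\ne i}(1-\theta_j)}{n(n-1)}=\frac1n+\frac{\theta_i-\bar\theta}{n-1},\qquad W(\theta)=\bar\theta+\frac{\sum_i(\theta_i-\bar\theta)^2}{n-1}.$$

For $n=2$, the loss is $d(1-d)/2\le1/8$, where $d=|\theta_1-\theta_2|$. For $n\ge3$, by symmetry it suffices to maximize the concave function $\theta_1-W(\theta)$ over $[0,1]^n$. At $(1,0,\dots,0)$, its first partial derivative is $1-3/n\ge0$, and each other partial derivative is $(3-n)/(n(n-1))\le0$. This point is therefore a maximizer, and the loss there is $1-2/n$.

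*Mechanism 3.* Each bidder is sampled infinitely often on a set of rounds of density zero, so the mechanism is $0$-efficient. Under every strategy profile, bidder $i$'s average utility lies between $0$ and $\theta_i-1/2$. She can therefore gain at most $1/2$.

*Mechanism 4.* The highest rival estimate $p$ has a law that bidder $i$ cannot influence. After exploration, she earns at most $\max\{\theta_i-p,0\}$ per round. Truthful reporting falls short of this by at most $|\hat\theta_i-\theta_i|$, where $\hat\theta_i$ is her average report. The welfare loss is at most $\sum_j|\hat\theta_j-\theta_j|$. For a truthful bidder, $\mathbb E|\hat\theta_j-\theta_j|\le1/(2\sqrt N)$. A large enough $N$ therefore meets any positive $\epsilon$ and $\eta$. ∎

## Appendix D. Proof of Theorem 3

### Utility in a Late Round

Fix a round $t$ in episode $k$, and let $\kappa\le k$ be the latest learning episode. For $l\le k$,

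$$\mathbb P(\kappa\le l)=\prod_{j=l+1}^k\Big(1-\frac1j\Big)=\frac lk.$$

As $t\to\infty$, we thus have $\kappa\to\infty$ in probability and $\mathbb P(\kappa\le k-2)\to1$. Rewards and payments are bounded, so events of vanishing probability contribute $o(1)$. All error terms below are uniform over the bidders' strategies.

If $\kappa\le k-2$, the policy $\hat\pi$ has been in use for at least $k$ rounds. Condition on the schedule of learning episodes and on the history through episode $\kappa$. The law of $z^t$ is then within $2(1-\alpha S)^k$ of $\rho^{P,\hat\pi}$. Bidder $i$'s expected utility in round $t$ is therefore

$$\mathbb E\big[\langle\rho^{P,\hat\pi},r_i+\hat R_{-i}\rangle-g(\hat P,\hat R_{-i})\big]+o(1).\tag{9}$$

The estimates come from $\kappa$ rounds of uniform allocation. Hence $\hat P\to P$ in probability, and $\hat r_j\to r_j$ in probability for the seller and every truthful bidder. Define

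$$F=g(P,r_i+\hat R_{-i})-g(P,\hat R_{-i})\in[0,1],$$

with $F=0$ if $\kappa>k-2$. By (2), expression (9) is at most $\mathbb EF+o(1)$ under every strategy. If bidder $i$ is truthful, (2) also shows that the suboptimality of $\hat\pi$ for $(P,r_i+\hat R_{-i})$ tends to zero in probability. In that case, (9) equals $\mathbb EF+o(1)$.

### Individual Rationality and Efficiency

Since $F\ge0$, averaging over rounds proves individual rationality against arbitrary rivals. If everyone is truthful, all estimates are consistent. Then (2) shows that the expected welfare in round $t$ tends to $g(P,R)$. Also, $\mathbb EF\to g(P,R)-g(P,R_{-i})$. Averaging over rounds proves efficiency and the claim about utilities.

### Truthfulness

Suppose that the rivals are $f$-forgetful. By the choice of $t_{\kappa+1}$, their reports in the last $\kappa$ rounds of episode $\kappa$ depend only on their seeds and on their observations from round $t_\kappa+\kappa$ onward.

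Condition on the schedule, the seeds, and the history before episode $\kappa$. After $\kappa$ rounds of uniform allocation, the state distribution is within total variation distance $(1-\alpha S)^\kappa$ of the stationary distribution of the uniform policy. For the rest of the episode, states, allocations, rewards, and payments evolve without reference to any report.

Consequently, given the schedule, two strategies of bidder $i$ induce laws of $\hat R_{-i}$ within total variation distance $2(1-\alpha S)^\kappa$. The corresponding values of $\mathbb EF$ differ by at most $2\,\mathbb E(1-\alpha S)^\kappa=o(1)$. Together with the bounds on (9), this shows that the expected gain from any deviation in round $t$ is at most $o(1)$. Averaging over rounds completes the proof. ∎
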